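\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Botnet Detection from the Degree Sequence of a Sparse Random Geometric Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a botnet in a random geometric network must be before the degrees alone reveal it. The network has $n$ vertices on a torus of fixed dimension $d\geq2$, and its mean degree $\mu=n^{o(1)}$ diverges. The $k$ bots link at random with the same edge probability. The expected degree histogram does not depend on $k$, but its fluctuations do. We show that a quadratic form in the histogram detects the botnet when $k\gg k_*$, where $k_*=n\mu^{-3/(2d)}$ for $\mu\leq(\log n)^d$ and $k_*=n\mu^{-5/(4d)}(\log n)^{-1/4}$ for larger $\mu$. We compute its limiting risk for $k\asymp k_*$. If $\mu\leq(\log n)^\alpha$ with $\alpha<(2d+1)/3$, no test based on the degree sequence has a smaller limiting risk. For larger $\mu$ we prove the same optimality after the $n^{o(1)}$ most extreme degrees are censored, and a weaker lower bound without censoring. Above the threshold, the degrees still locate the bots no better than a random guess. The proofs rest on an exact tridiagonal formula for the covariance of the histogram.
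\end{abstract}

\maketitle

\section{Introduction}
A random geometric graph joins random points that lie close together \cite{penrose}. Bet, Bogerd, Castro, and van der Hofstad made it the null model for botnet detection \cite{bet}. In their alternative, $k$ of the $n$ vertices choose neighbors at random, with the edge probability of the geometric graph. They showed that an observer of the whole graph can detect a single bot once the mean degree $\mu$ diverges. Di Persio, Bet, and Outaleb proved that local clustering coefficients identify the botnet exactly when $\mu\gg\log n$ and $k=o(n)$ \cite{source}.

The edge probabilities are matched so that degrees do not expose the bots. Di Persio et al.\ verify that each degree has the same binomial law under both hypotheses, and they note that this does not exclude tests based on all degrees together. We turn that remark into a quantitative question. If an observer receives the list of degrees and nothing else, how many bots can go unnoticed?

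No statistic $\sum_if(D_i)$ of the degrees changes its mean, so the signal must come from fluctuations. Two very close points share most of their neighbors and have nearly equal degrees. This makes the degree histogram rougher than that of an independent sample. Bots add independent increments to these degrees and smooth the histogram. The smoothing becomes visible at the scale
$$
k_*=n\,\mu^{-5/(4d)}\min\{\mu^{1/d},\log n\}^{-1/4}.
$$
Thus the degrees detect a vanishing fraction of bots, however slowly $\mu$ diverges.

Central limit theorems for degree counts in geometric graphs are given in \cite{penrose,schulte}, and Poisson limits for extreme degrees in \cite{penrose,otsuka}. A lower bound for all tests requires control in total variation. The closest result of that kind is due to Barbour, Braunsteins, and Ross, who treat one degree count at bounded mean degree \cite{bbr}. Barbour and Xia give multivariate bounds and apply them to subgraph counts \cite{bx}. Outside the geometric setting, McKay and Wormald describe the joint degree law of Erd\H{o}s--R\'enyi graphs \cite{mw}, and Ouadah, Robin, and Latouche test network models with the degree mean square \cite{ouadah}. We know of no earlier detection threshold for the degree sequence in the botnet model. We borrow orthogonal expansions in edge variables \cite{janson}, the heat-trace approach to eigenvalue counting \cite{kac}, Chatterjee's covariance identity \cite{chatterjee}, the smoothing argument of R\"ollin and Ross \cite{rr}, and Barbour's immigration--death method \cite{barbour}.

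We first compute the covariance of the histogram and solve the associated Gaussian testing problem. Theorem~\ref{thm:cens} transfers the solution to the graph for every diverging $\mu=n^{o(1)}$. It gives the limiting risk of a quadratic test and proves that this test is optimal when the rarest degree values are censored. Theorem~\ref{thm:full} removes the censoring for $\mu\leq(\log n)^\alpha$ with $\alpha<(2d+1)/3$, a range that extends past the connectivity threshold. Beyond this range, our lower bound for the uncensored sequence does not match $k_*$.

\section{Main results}
Fix $d\geq2$ and place independent uniform points $X_1,\ldots,X_n$ on the $d$-dimensional unit torus. Let $\Omega(x)$ be the ball of radius $r$ about $x$. Its volume is $p=\theta_dr^d$, where $\theta_d$ is the volume of the unit ball. Given a set $B$ of $k$ bots, join two genuine vertices $i,v\notin B$ if $X_v\in\Omega(X_i)$. Join each pair that meets $B$ independently with probability $p$. The resulting law is $P_B$, and $P_0=P_\varnothing$. Throughout, $n$ is large and
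$$
\mu=(n-1)p\to\infty,\qquad \mu=n^{o(1)},\qquad 1\leq k\leq n/2 .
$$
The parameters $d,p,k$ are known. Put $q=1-p$, $\eps=k/n$, and $\Lambda=\mu+\log n$. Statements about a single law $P_B$ also apply to $P_0$.

We generate the graph from independent inputs $\omega_i=(X_i,(U_{iv})_v)$, where the $U_{iv}$ are independent and uniform on $[0,1]$. A pair meeting $B$ is joined if the fractional part of $U_{iv}+U_{vi}$ is at most $p$. Each edge indicator $A_{iv}$ is then a function of $(\omega_i,\omega_v)$. Given $\omega_i$, the $A_{iv}$ are independent Bernoulli$(p)$ variables.

Let $D_i$ be the degree of $i$ and $N_j=|\{i:D_i=j\}|$. Write $\nu$ for the law $\Bin(n-1,p)$ and $j_0$ for a mode of $\nu$. Under either hypothesis, $\Exp N_j=\lambda_j:=n\nu_j$. For a sufficiently large constant $K=K(d)$, set
$$
L=\Lambda^K,\qquad W=\{j:\lambda_j\geq L\}=\{j_-,\ldots,j_+\},\qquad J=\{j:\lambda_j\geq\Lambda^{-3}\}.
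$$
Positive constants $c,C$, including those in exponents, may change between occurrences. They do not depend on $K$ unless we say so. Bernstein's inequality gives
\begin{equation}\label{eq:J}
\max_{j\in J}|j-\mu|\leq C\sqrt{\Lambda\log n},\qquad
\sum_{j\notin J}\lambda_j=o(1),\qquad
\sum_{j\notin W}\lambda_j\leq C\Lambda L .
\end{equation}
Since $\nu_{j+1}/\nu_j=(n-1-j)p/((j+1)q)$, we have $\lambda_j\geq L\Lambda^{-3}$ for every $j\geq0$ within distance two of $W$.

The risk of a test $\psi$ is $P_0(\psi=1)+\max_{|B|=k}P_B(\psi=0)$. Let $\Risk_n^{\deg}$ be its minimum over functions of $(D_1,\ldots,D_n)$. The degree vector is exchangeable under $P_0$ and under the uniform mixture of the $P_B$. Moreover, the law of $N$ depends on $B$ only through $k$. Hence
$$
\Risk_n^{\deg}=1-\TV\bigl(P_0(N\in\cdot),P_B(N\in\cdot)\bigr).
$$
To \emph{censor} the sequence, replace each degree above $j_+$ by $j_++1$ and each degree below $j_-$ by $j_--1$. By \eqref{eq:J}, this affects $n^{o(1)}$ vertices on average. The minimal risk $\Risk_n^{\rm cen}\geq\Risk_n^{\deg}$ for the censored sequence satisfies the same identity with the censored histogram $\bar N$.

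The limiting risk is expressed through
$$
\ell_*=\frac{\theta_d}{\theta_{d-1}}(d!\,\mu)^{1/d},\qquad F(x)=\frac{x}{1+x^d},
$$
$$
I_n(w)=\ell_*^3\int_0^\infty F(x)^2\,\frac2\pi\arcsin\left(1\wedge\frac{w}{2\sqrt{\ell_*x}}\right)dx .
$$
With $\Phi$ the standard normal distribution function, define
$$
I_n=I_n\bigl(\sqrt{2\log n}\bigr),\qquad \Risk_n^*=2\Phi\left(-\eps\sqrt{I_n/8}\right).
$$
Since $\arcsin y\asymp y$ on $[0,1]$, we have $I_n\asymp\ell_*^{5/2}\min\{\ell_*,\log n\}^{1/2}\asymp(n/k_*)^2$.

\paragraph{Covariance of the histogram.}
Put $\chi_{iv}=(A_{iv}-p)/\sqrt{pq}$. The Krawtchouk polynomials $Q_0,\ldots,Q_{n-1}$ are defined by
$$
Q_\ell(D_i)=\binom{n-1}{\ell}^{-1/2}\sum_{|U|=\ell,\ i\notin U}\ \prod_{v\in U}\chi_{iv}.
$$
They form an orthonormal basis of $L^2(\nu)$, and all matrices below refer to this basis. Define
$$
\Sigma_k(f,f')=\frac1n\Cov_B\Bigl(\sum_if(D_i),\sum_if'(D_i)\Bigr).
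$$
For two genuine vertices $i,v$, write $\chi=\chi_{iv}$ and
$$
\rho=\frac{\mathrm{Vol}(\Omega(X_i)\cap\Omega(X_v))-p^2}{pq}.
$$
Let $\gamma_\ell=\binom{n-k}{\ell}/\binom n\ell$, with $\gamma_\ell=0$ for $\ell>n$. Then $1-\eps\ell\leq\gamma_\ell\leq(1-\eps)^\ell$.

\begin{proposition}[Exact covariance]\label{prop:cov}
The matrix of $\Sigma_k$ is tridiagonal. Its row $0$ vanishes, $\Sigma_k(Q_1,Q_1)=2$, and
\begin{align*}
\Sigma_k(Q_\ell,Q_\ell)&=1+\gamma_{\ell+2}(n-1-\ell)\Exp\rho^\ell+\gamma_{\ell+1}\,\ell\,\Exp[\chi^2\rho^{\ell-1}],&&\ell\geq2,\\
\Sigma_k(Q_\ell,Q_{\ell+1})&=\gamma_{\ell+2}\sqrt{(\ell+1)(n-1-\ell)}\;\Exp[\chi\rho^\ell],&&\ell\geq1 .
\end{align*}
\end{proposition}

\begin{proof}
The function $Q_0$ is constant. On the other basis vectors, the terms with $i=v$ contribute the identity matrix. For $i\neq v$, let $E_\ell(i)$ be the $\ell$th elementary symmetric polynomial in $(\chi_{iu})_{u\neq i,v}$, and define $E_\ell(v)$ likewise. Then
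$$
\binom{n-1}{\ell}^{1/2}Q_\ell(D_i)=E_\ell(i)+\chi_{iv}E_{\ell-1}(i).
$$
Given $\omega_i$ and $\omega_v$, the pairs $(\chi_{iu},\chi_{vu})$ are independent and centered. The covariance within a pair is $\rho$ if $i,v,u$ are all genuine, and zero otherwise. For genuine $i,v$, this gives
$$
\Exp[E_\ell(i)E_m(v)\mid\omega_i,\omega_v]=\one\{\ell=m\}\binom{n-k-2}{\ell}\rho^\ell .
$$
If $i$ or $v$ is a bot, the left side vanishes unless $\ell=m=0$, so the pair affects only the entry $(1,1)$. Summing over the $(n-k)(n-k-1)$ ordered genuine pairs gives both formulas. Finally, $\Exp\rho=0$ implies $\Exp[Q_1(D_i)Q_1(D_v)]=1/(n-1)$ for every pair, which gives the value $2$.
\end{proof}

Let $V$ be the space of functions with $\nu$-mean zero that are constant on $\{j<j_-\}$ and on $\{j>j_+\}$. These are the centered functions of a censored degree. The next result measures how much the bots change the covariance on $V$.

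\begin{proposition}[Size of the signal]\label{prop:signal}
We have $\Sigma_0(f,f)\geq c\|f\|_{L^2(\nu)}^2$ on $V$. Choose a $\Sigma_0$-orthonormal basis $(f_a)$ of $V$ in which $\Sigma_k$ is diagonal, with entries $1-\beta_a$. Then
$$
\max_a|\beta_a|\leq C\sqrt{1\wedge\eps\ell_*}.
$$
If $\eps^2I_n=O(1)$, then $\sum_a\beta_a^2=\eps^2I_n+o(1)$. If $\eps^2I_n\to\infty$, then $\sum_a\beta_a^2\to\infty$.
\end{proposition}

\begin{proof}
We first reduce to diagonal matrices. Let $g(s)$ be the fraction of a unit ball covered by a second unit ball whose center is at distance $s$. It decreases from $g(0)=1$ to $g(2)=0$, and $g'(0)=-\theta_{d-1}/\theta_d$. Write the distance between $X_i$ and $X_v$ as $sr$. On $[0,2]$, the variable $s$ has density $pd\,s^{d-1}$, and $\rho=(g(s)-p)/q$ satisfies $|\rho|\leq e^{-cs}$. For $s>2$, we have $\rho=-p/q$ and $\chi^2=p/q$.

Put $u_0=u_1=0$, $u_\ell=(n-1-\ell)\Exp\rho^\ell$ for $\ell\geq2$, and $S_\ell=1+u_\ell$. Integration in $s$ gives
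\begin{equation}\label{eq:u}
\begin{gathered}
0\leq u_\ell\leq C(\ell_*/\ell)^d,\qquad S_\ell\asymp1+(\ell_*/\ell)^d\qquad(\ell\geq2),\\
|\Exp\chi^2\rho^{\ell-1}|\leq C\ell^{-d},\qquad|\Exp\chi\rho^\ell|\leq C\sqrt p\,\ell^{-d}\qquad(\ell\geq1).
\end{gathered}
\end{equation}
Laplace's method at $s=0$ also gives $u_\ell\sim(\ell_*/\ell)^d$ whenever $1\ll\ell\ll n$. Let $S$ and $R$ be the diagonal matrices with entries $S_\ell$ and
$$
R_\ell=(1-\gamma_{\ell+2})\frac{u_\ell}{S_\ell}\leq 1\wedge C\eps\ell_*F(\ell/\ell_*).
$$

Consider $S^{-1/2}\Sigma_0S^{-1/2}$. For $\ell\geq2$, its entry $(\ell,\ell)$ is $1+O(1/\max\{\ell,\ell_*\})$. Its entry $(\ell,\ell+1)$ is $O(t_\ell)$, where
$$
t_\ell=\ell^{-1/2}\min\{\ell/\ell_*,\ell_*/\ell\}\leq\ell_*^{-1/2}.
$$
Its entry $(1,1)$ is $2$, and its entry $(1,2)$ tends to
$$
\sqrt2\;\frac{d\int_0^1s^{d-1}g(s)\,ds}{\bigl(d\int_0^2s^{d-1}g(s)^2\,ds\bigr)^{1/2}}<\sqrt2 ,
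$$
where we used the Cauchy--Schwarz inequality. Thus, as quadratic forms, $\Sigma_0\geq cS$ on $Q_0^\perp$ and $\Sigma_0=(1+o(1))S$ on $\{Q_0,Q_1\}^\perp$. This proves the first assertion.

The same estimates bound the sum of the squared entries of $S^{-1/2}(\Sigma_0-\Sigma_k)S^{-1/2}-R$ by
\begin{equation}\label{eq:rem}
C\sum_{\ell\geq1}(1\wedge\eps\ell)^2(t_\ell^2+\ell^{-2})\leq C(1\wedge\eps\ell_*).
\end{equation}
Together with the bound on $R_\ell$, this proves the bound on $\max_a|\beta_a|$.

The number $(\sum_a\beta_a^2)^{1/2}$ is the Hilbert--Schmidt norm of $\Sigma_0-\Sigma_k$ on $V$ with respect to the inner product $\Sigma_0$. Let $V_W$ be the space of functions supported on $W$. The space $V_W\cap\{Q_0,Q_1\}^\perp$ has codimension at most three in both $V$ and $V_W$. Removing one dimension changes a Hilbert--Schmidt norm by at most twice the operator norm. On this common subspace we may replace the inner product $\Sigma_0$ by $S$ and apply \eqref{eq:rem}. Therefore
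\begin{equation}\label{eq:red}
\Bigl(\sum_a\beta_a^2\Bigr)^{1/2}=(1+o(1))\sqrt{\mathcal I}+O\bigl(\sqrt{1\wedge\eps\ell_*}\bigr),\qquad
\mathcal I=\sum_{\ell,m}R_\ell R_m\Pi_{\ell m}^2,
\end{equation}
where $\Pi$ is the orthogonal projection of $L^2(\nu)$ onto $S^{1/2}V_W$.

Suppose that $\eps^2I_n=O(1)$. Then $\eps\ell_*\to0$, and it suffices to show $\mathcal I\sim\eps^2I_n$. Fix a small $\delta>0$ and call $\ell$ \emph{central} if $\delta\leq\ell/\ell_*\leq1/\delta$. Uniformly over central $\ell$, we have $R_\ell\sim\eps\ell_*F(\ell/\ell_*)$. Put $z_j=(j-\mu)/\sqrt{\mu q}$. For $|z_j|=o(\sqrt\mu)$, Stirling's formula gives
\begin{equation}\label{eq:stir}
\log(\lambda_j/L)=(1+o(1))\log n-(1+o(1))z_j^2/2 .
\end{equation}
By passing to subsequences, we may assume that $\log n/\ell_*$ is bounded or diverges.

In the bounded case, take $w=\sqrt{2\log n}$. By \eqref{eq:stir}, the endpoints of $W$ satisfy $z_{j_\pm}\sim\pm w$. Let $\phi$ be a cutoff as in Lemma~\ref{lem:weyl}, identified with multiplication by $\phi(z_j/w)$. We call $\{m:|m-\ell|\leq\ell^{2/3}\}$ the band of $\ell$. For $\sqrt{\ell_*}\leq\ell\leq\ell_*/\delta$, we have $S_m\sim S_\ell$ on the band and $1\leq S_m\leq C\mu$ everywhere. Also $\sum_m\phi_{\ell m}^2\leq\phi_{\ell\ell}$, because $\phi^2\leq\phi$. Lemma~\ref{lem:weyl}(i) therefore gives, for either sign,
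\begin{equation}\label{eq:band}
\sum_m(S_m/S_\ell)^{\pm1}\phi_{\ell m}^2\leq(1+o(1))\phi_{\ell\ell}+\ell_*^{-10},
\end{equation}
where $\ell_*^{-10}$ bounds the terms outside the band.

For an upper bound, take $\phi=1$ on $[-1-\delta,1+\delta]$. Then $S^{1/2}\phi S^{-1/2}$ fixes every vector in the range of $\Pi$. Taking adjoints,
$$
\mathcal I\leq\sum_\ell R_\ell^2\|\Pi Q_\ell\|^2,\qquad
\|\Pi Q_\ell\|^2\leq\sum_m(S_\ell/S_m)\phi_{\ell m}^2 .
$$
The indices $\ell<\sqrt{\ell_*}$ contribute at most $C\eps^2\ell_*^{3/2}=o(\eps^2I_n)$, since $\|\Pi Q_\ell\|\leq1$. For $\ell>\ell_*/\delta$, the last sum is at most $C\phi_{\ell\ell}$. For the other indices we use \eqref{eq:band}. Choose $\phi$ within $O(\delta)$ of $\one_{[-1,1]}$ in $L^1$. Lemma~\ref{lem:weyl}(ii) then yields $\mathcal I\leq(1+O(\delta)+o(1))\eps^2I_n$.

For a lower bound, take $\phi$ supported in $(-1,1)$. For central $\ell$, the vector $y=S^{1/2}\phi S^{-1/2}Q_\ell$ lies in the range of $\Pi$. Hence $\sum_m\Pi_{\ell m}y_m=\phi_{\ell\ell}$. Summing $\Pi_{\ell m}^2\geq2\Pi_{\ell m}y_m-y_m^2$ over the band and using \eqref{eq:band}, we obtain
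$$
\sum_{|m-\ell|\leq\ell^{2/3}}\Pi_{\ell m}^2\geq(1-o(1))\phi_{\ell\ell}-3\ell_*^{-5}.
$$
All terms of $\mathcal I$ are nonnegative, and $R_m\sim R_\ell$ on the band. With $\phi$ again close to $\one_{[-1,1]}$, Lemma~\ref{lem:weyl}(ii) gives $\mathcal I\geq(1-O(\delta)-o(1))\eps^2I_n(w)$. Let $\delta\to0$.

In the divergent case, $\mathcal I\leq\sum_\ell R_\ell^2\sim\eps^2\ell_*^3\int_0^\infty F^2\sim\eps^2I_n$. For any fixed $b$, \eqref{eq:stir} shows that $W$ contains $\{j:|z_j|\leq b\sqrt{\ell_*}\}$. The preceding lower bound thus applies with $w=b\sqrt{\ell_*}$. Letting $b\to\infty$ gives $\mathcal I\sim\eps^2I_n$ again.

Finally, $\mathcal I$ is increasing in $k$, because each $R_\ell$ is and $\Pi$ does not depend on $k$. If $\eps^2I_n\to\infty$, comparison with $\lfloor bn/\sqrt{I_n}\rfloor$ bots gives $\liminf\mathcal I\geq b^2$ for every $b$. Now use \eqref{eq:red}.
\end{proof}

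\paragraph{From covariances to tests.}
A normal approximation does not by itself exclude tests that use the arithmetic of the counts. We therefore show that small shifts hardly change the law of $N$. Admissible shifts preserve the number of vertices and the parity of the degree sum, so they lie in
$$
\mathcal L=\Bigl\{x\in\ZZ^{\{0,\ldots,n-1\}}:\ \sum_jx_j=0,\ \ \sum_jjx_j\in2\ZZ\Bigr\}.
$$
Let $e_j$ be the unit vectors and $\nabla_j=e_{j+1}-e_j$. Write $\sigma(x)$ for the total variation distance between the laws of $N$ and $N+x$. The function $\sigma$ is even and subadditive.

\begin{lemma}[Shifts of the histogram]\label{lem:shift}
Under either hypothesis, every $x\in\mathcal L$ supported on $J$ satisfies
$$
\sigma(x)\leq\Lambda^C\sum_j|x_j|\lambda_j^{-1/2}.
$$
\end{lemma}

\begin{proof}
Give each genuine vertex a second position $\widetilde X_i$, obtained by shifting the first coordinate of $X_i$ by $\pm r/\Lambda$ with an independent fair sign. Exchanging $X_i$ and $\widetilde X_i$ preserves the joint law. Let $M_x$ count the vertices whose exchange alone would change $N$ by $x$. As in \cite[Theorem 3.6]{rr}, for every bounded $\psi$,
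$$
\Exp[M_x\psi(N+x)]=\Exp[M_{-x}\psi(N)].
$$
Thus $\Exp M_x=\Exp M_{-x}$ and $\sigma(x)\Exp M_x\leq\sqrt{\Var M_x}+\sqrt{\Var M_{-x}}$. Apply Lemma~\ref{lem:var}, joining two vertices if they are adjacent for some choice of their positions. This gives
\begin{equation}\label{eq:rr}
\sigma(x)\leq\Lambda^C(\Exp M_x)^{-1/2}.
\end{equation}

For genuine $i\neq u$, let $\mathcal E_{iu}$ be the event that $X_u\in\Omega(\widetilde X_i)\setminus\Omega(X_i)$ and no other genuine point lies in the symmetric difference of these balls. On this event, the exchange at $i$ adds the edge $iu$ and changes nothing else. These events are disjoint for different $u$, so
$$
\Exp M_{\nabla_j+\nabla_l}\geq b(j,l):=\sum_{i,u}\Prob(\mathcal E_{iu},D_i=j,D_u=l).
$$
Fix $j\in J$, so that $j\leq C\Lambda$. Each half of the symmetric difference has volume of order $p/\Lambda$. Hence
$$
\Prob(\mathcal E_{iu},D_i=j)\geq\frac{cp}{\Lambda}\binom{n-2}{j}\Bigl(p-\frac{Cp}\Lambda\Bigr)^j\Bigl(q-\frac{Cp}{\Lambda}\Bigr)^{n-2-j}\geq\frac{cp\nu_j}{\Lambda}.
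$$
A degree exceeds $\Lambda^2$ with probability at most $e^{-\Lambda^2}$. Some $l\leq\Lambda^2$ therefore has $b(j,l)\geq\Lambda^{-C}\lambda_j$.

The same $l$ also works for $j+1$. Condition on $X_i,\widetilde X_i,X_u$ and the edges at bots. Since $X_u\notin\Omega(X_i)$, the region $(\Omega(X_i)\cap\Omega(\widetilde X_i))\setminus\Omega(X_u)$ has volume at least $cp$. In an outcome counted by $b(j,l)$, it holds at most $j$ of the remaining genuine points, while at least $n/3$ of them lie outside all three balls. Transferring one of the latter into the region raises $D_i$ by one and preserves $\mathcal E_{iu}$ and $D_u$. This map is injective on the occupation numbers of the regions cut out by the balls, and it multiplies their multinomial probability by at least $cnp/(j+1)$. Thus $b(j+1,l)\geq\Lambda^{-C}\lambda_j$. Subtracting the two shifts and using \eqref{eq:rr},
\begin{equation}\label{eq:second}
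\sigma(\nabla_{j+1}-\nabla_j)\leq\Lambda^C\lambda_j^{-1/2},\qquad j\in J .
\end{equation}

Next, $b(j,l)\leq n^2p\,\Prob(\Bin(n-2,p)=l)\leq C\mu\lambda_l$. The index $l$ chosen for $j=j_0$ therefore has $\lambda_l\geq\Lambda^{-C}\lambda_{j_0}$. By unimodality, so does every index between $j_0$ and $l$. Since $2\nabla_{j_0}=(\nabla_{j_0}+\nabla_l)-(\nabla_l-\nabla_{j_0})$, we get $\sigma(2\nabla_{j_0})\leq\Lambda^C\lambda_{j_0}^{-1/2}$. Finally, write
$$
x=\sum_jx_j\bigl\{e_j-e_{j_0}-(j-j_0)\nabla_{j_0}\bigr\}+\Bigl(\sum_j(j-j_0)x_j\Bigr)\nabla_{j_0}.
$$
The vector in braces is a sum of at most $C\Lambda^2$ of the vectors in \eqref{eq:second}, with indices between $j$ and $j_0$. The last coefficient is even and has absolute value at most $C\Lambda\sum_j|x_j|$. Subadditivity completes the proof.
\end{proof}

With $f_a$ and $\beta_a$ as in Proposition~\ref{prop:signal}, define
$$
Z_a=\frac1{\sqrt n}\sum_if_a(D_i),\qquad T=\sum_a\beta_a(1-Z_a^2),\qquad
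\psi^*=\one\Bigl\{T>\tfrac12\sum_a\beta_a^2\Bigr\}.
$$
This test depends only on the censored histogram.

\begin{theorem}[Risk of the quadratic test]\label{thm:cens}
The test $\psi^*$ has risk $\Risk_n^*+o(1)$. Moreover,
$$
\Risk_n^{\rm cen}=\Risk_n^*+o(1).
$$
\end{theorem}

\begin{proof}
We may assume that $\eps^2I_n\to\vartheta\in[0,\infty]$. The \emph{Gaussian version} of a random vector is the Gaussian vector with the same mean and covariance. For $Z$, it has independent centered coordinates, with variance $1$ under $P_0$ and $1-\beta_a$ under $P_B$.

Consider these Gaussian versions first. If $\vartheta<\infty$, then $\max_a|\beta_a|\to0$ and $\sum_a\beta_a^2\to\vartheta$. By Lyapunov's theorem, $T$ is asymptotically normal with variance $2\vartheta$ and respective means $0$ and $\vartheta$. A Taylor expansion shows that the log-likelihood ratio is $T/2-\vartheta/4+o_P(1)$. If $\vartheta=\infty$, then $T$ has respective means $0$ and $|\beta|^2$, and variance $O(|\beta|^2)$. In all cases,
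\begin{equation}\label{eq:gauss}
\text{the Gaussian versions of $Z$ have total variation distance }1-\Risk_n^*+o(1).
\end{equation}

Now let $\psi(\bar N)$ be any test. As the counts sum to $n$, we may regard $\psi$ as a function on integer vectors that ignores coordinate $j_0$. Given an integer shift $x$ of $\bar N$, choose $b_1\in\ZZ$ and $b_2\in\{0,1\}$ with $x-b_1e_{j_0}-b_2\nabla_{j_++1}\in\mathcal L$. Censoring maps $\nabla_{j_++1}$ to zero, so Lemma~\ref{lem:shift} gives
$$
|\Exp\psi(\bar N+x)-\Exp\psi(\bar N)|\leq\Lambda^C\Bigl(L^{-1/2}+\sum_j|x_j|\lambda_j^{-1/2}\Bigr).
$$
Put $\eta=L^{-1/8}$. Let $\zeta$ have independent centered normal coordinates with variances $\eta^2\lambda_j$, and let $[\,\cdot\,]$ denote rounding to the nearest integer vector. Define
\begin{equation}\label{eq:h}
h(y)=\Exp\psi([y+\zeta]).
\end{equation}
Since $|[\zeta_j]|\leq2|\zeta_j|$, we have $\Exp\psi(\bar N)=\Exp h(\bar N)+O(\Lambda^C\eta)$. In the variables $y_j/\sqrt{\lambda_j}$, the partial derivatives of $h$ of order $m\leq3$ are bounded by $C\eta^{-m}$. By Lemma~\ref{lem:clt}, replacing $\bar N$ by its Gaussian version costs at most $\Lambda^C\eta^{-3}L^{-1/2}=\Lambda^C\eta$. Both errors vanish if $K$ is large. The vector $\bar N$ is a fixed affine function of $Z$, so \eqref{eq:gauss} gives
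$$
|\Exp_B\psi-\Exp_0\psi|\leq1-\Risk_n^*+o(1),
$$
uniformly in $\psi$. This is the lower bound on $\Risk_n^{\rm cen}$. If $\vartheta=0$, it also shows that $\psi^*$ has risk $1+o(1)$.

Let $\vartheta>0$. Proposition~\ref{prop:signal} gives $\|f_a\|_{L^2(\nu)}\leq C$. Each censored degree has probability at least $L\Lambda^{-3}/n$, so $\sup|f_a|/\sqrt n\leq\Lambda^CL^{-1/2}$. Also $\Exp|Z|^2\leq C\Lambda$, and hence $|Z|\leq\Lambda$ with probability tending to one. Apply Lemma~\ref{lem:clt} to a smooth compactly supported function of $(T-\Exp T)/|\beta|$, multiplied by a smooth cutoff in $|Z|^2/\Lambda^2$. The derivatives of order at most three are bounded by $\Lambda^C$, so the error vanishes. Thus $(T-\Exp T)/|\beta|$ is tight and has the same weak limits as in the Gaussian model. The risk of $\psi^*$ therefore tends to $2\Phi(-\sqrt{\vartheta/8})$.
\end{proof}

\paragraph{The extreme degrees.}
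The rarest degree values have counts that are not Gaussian. For moderate $\mu$, we show that they can be replaced by independent Poisson variables. The reason is that two vertices with rare degrees are seldom close to each other.

\begin{lemma}\label{lem:couple}
For each $i$, there is a copy $N^i$ of $N$, independent of $D_i$, such that the numbers
$$
m_{jl}=\sum_i\Exp\bigl[\one\{D_i=j\}\,|(N^i-N+e_j)_l|\bigr],\qquad j,l\in J,
$$
satisfy $m_{jl}\leq\Lambda^C\min\{\lambda_j,\lambda_l\}$. Suppose also that $\mu\leq(\log n)^\alpha$ for a fixed $\alpha<(2d+1)/3$. For fixed $K'$, put $\mathcal T=\{j\in J:\lambda_j\leq\Lambda^{K'}\}$. Then
$$
\log\Lambda\sum_{j,l\in\mathcal T}m_{jl}\bigl(\lambda_j^{-1}+\lambda_l^{-1}\bigr)\longrightarrow0 .
$$
\end{lemma}

\begin{proof}
Keep $\omega_i$. For each $u\neq i$, draw an independent copy $\omega_u^*$ of $\omega_u$. Replace $\omega_u$ by $\omega_u^*$ if exactly one of them is adjacent to $\omega_i$. Given $\omega_i$, the resulting input has the original law and is independent of the original $A_{iu}$. Since $D_i$ is independent of $\omega_i$, the new graph is independent of $D_i$. Let $D_v'$ be its degrees and $N^i$ its histogram. On $\{D_i=j\}$,
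$$
|(N^i-N+e_j)_l|\leq\one\{D_i'=l\}+\sum_{v\neq i}\one\{D_v\neq D_v'\}\bigl(\one\{D_v=l\}+\one\{D_v'=l\}\bigr).
$$

If $D_v\neq D_v'$, then either $v$ was replaced, or some $u\neq i,v$ was replaced and $\omega_v$ is adjacent to $\omega_u$ or $\omega_u^*$. These events have probability at most $2p$ and, for each $u$, at most $4p^2$. Condition on the inputs, and their copies, of the two or three vertices involved. The other vertices contribute independent pairs of Bernoulli$(p)$ variables to $(D_i,D_v')$. Both entries of a pair equal one with probability at most $p^2$. The same holds for $(D_i,D_v)$, unless $i$ and $v$ are genuine and within distance $2r$. Lemma~\ref{lem:pair}(i) gives
\begin{equation}\label{eq:mc}
m_{jl}\leq c_{jl}+\Lambda^Cn\nu_j\nu_l,
\end{equation}
where $c_{jl}=c_{lj}$ is the expected number of ordered genuine pairs within distance $2r$ having degrees $j$ and $l$.

For $s\leq2$, the expected number of ordered genuine pairs within distance $sr$ whose first vertex has degree $j$ is at most
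\begin{equation}\label{eq:near}
n^2ps^d\,\Prob\bigl(\Bin(n-2,p)\in\{j-1,j\}\bigr)\leq C\Lambda s^d\lambda_j .
\end{equation}
Taking $s=2$ proves the first assertion.

From now on, constants may depend on $K'$. Let $j,l\in\mathcal T$, so that $\nu_j,\nu_l\leq\Lambda^C/n$. Two genuine vertices at distance $sr\leq2r$ have at most $(1-cs)\mu$ common neighbors on average. By Lemma~\ref{lem:pair}, they have degrees $j$ and $l$ with probability at most
$$
\Lambda^Cn^{-1}\exp(-cs\log n/\log\Lambda).
$$
Take $s_0=C'(\log\Lambda)^2/\log n$ with $C'$ large. The pairs with $s\geq s_0$ then contribute at most $\Lambda^{-10}$ to $c_{jl}$. Use \eqref{eq:near} for the closer pairs. By \eqref{eq:mc} and the symmetry of $c_{jl}$,
$$
\sum_{j,l\in\mathcal T}m_{jl}\bigl(\lambda_j^{-1}+\lambda_l^{-1}\bigr)\leq C|\mathcal T|\Lambda s_0^d+O(\Lambda^{-1}).
$$

It remains to count $\mathcal T$. For $j\in\mathcal T$, we have $\log(\lambda_{j_0}/\lambda_j)\geq\frac12\log n$. By log-concavity and \eqref{eq:J}, each further step away from $j_0$ lowers $\log\lambda_j$ by at least $c\sqrt{\log n/\Lambda}$. Hence $|\mathcal T|\leq C\sqrt{\Lambda/\log n}\,\log\Lambda$. The expression in the lemma is at most
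$$
C\Lambda^{3/2}(\log n)^{-d-1/2}(\log\Lambda)^{2d+2}+o(1).
$$
This vanishes because $\frac32\max\{\alpha,1\}<d+\frac12$.
\end{proof}

\begin{theorem}[The full degree sequence]\label{thm:full}
(i) If $\mu\leq(\log n)^\alpha$ for a fixed $\alpha<(2d+1)/3$, then
$$
\Risk_n^{\deg}=\Risk_n^*+o(1).
$$
(ii) For every diverging $\mu=n^{o(1)}$, the condition $k\leq n\Lambda^{-K}$ implies $\Risk_n^{\deg}\to1$.
\end{theorem}

\begin{proof}
Every histogram lies in the coset $ne_0+\mathcal L$. Let $\psi$ be any test on this coset. Each integer vector is uniquely of the form $y+b_1e_{j_0}+b_2\nabla_{j_0}$, with $y$ in the coset, $b_1\in\ZZ$, and $b_2\in\{0,1\}$. Extend $\psi$ by assigning this vector the value $\psi(y)$. Then $\psi(N+x)=\psi(N+x')$, where $x'=x-b_1e_{j_0}-b_2\nabla_{j_0}\in\mathcal L$ depends only on $x$.

Define $h$ on $\RR^J$ by \eqref{eq:h}, with all coordinates outside $J$ set to zero. Write $N_J$ for the restriction of $N$ to $J$. Lemma~\ref{lem:shift} and \eqref{eq:J} give
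\begin{equation}\label{eq:sm}
\Exp\psi(N)=\Exp h(N_J)+o(1)
\end{equation}
under either hypothesis. This error and those below are uniform in $\psi$.

For (i), Theorem~\ref{thm:cens} supplies the upper bound. In the lower bound, constants may depend on $K$ up to \eqref{eq:flow}. Let $(Y_t)$ be an immigration--death process with one independent coordinate for each $j\in J$. In coordinate $j$, individuals arrive at rate $\kappa_j\lambda_j$ and each dies at rate $\kappa_j$, where $\kappa_j=\lambda_j^{-1/2}$. Rare degrees are thus refreshed faster. We run the process until $t_*=\Lambda\sqrt L$.

Put $h_t(y)=\Exp[h(Y_t)\mid Y_0=y]$ and $\Delta_jf(y)=f(y+e_j)-f(y)$. Adding two individuals at time zero shows that
$$
\Delta_j\Delta_lh_t(y)=e^{-(\kappa_j+\kappa_l)t}\,\Exp[\Delta_j\Delta_lh(Y_t)\mid Y_0=y].
$$
Coordinate $j$ of $Y_t$ contains an independent Poisson summand with mean $\lambda_j(1-e^{-\kappa_jt})$. The first and second differences of a Poisson mass function with mean $b$ have $\ell^1$ norms at most $Cb^{-1/2}$ and $Cb^{-1}$. We also have $e^{-x}(1-e^{-x})^{-1/2}\leq x^{-1/2}$. Combining these facts with the derivative bounds on $h$,
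$$
\|\Delta_j\Delta_lh_t\|_\infty\leq C(\lambda_j\lambda_l)^{-1/2}\min\bigl\{\eta^{-2},(\lambda_j\lambda_l)^{1/4}/t\bigr\}.
$$
Consequently, $w_{jl}=\kappa_j\int_0^{t_*}\|\Delta_j\Delta_lh_t\|_\infty\,dt$ satisfies both
\begin{equation}\label{eq:w}
w_{jl}\leq\Lambda^C\lambda_j^{-1}\lambda_l^{-1/2},\qquad
w_{jl}\leq C\lambda_j^{-3/4}\lambda_l^{-1/4}\log\Lambda\leq C(\lambda_j^{-1}+\lambda_l^{-1})\log\Lambda .
\end{equation}

The backward equation and the independence of $N^i$ and $D_i$ give
\begin{align*}
\frac{d}{dt}\Exp h_t(N_J)
&=\sum_j\kappa_j\,\Exp\bigl[\lambda_j\Delta_jh_t(N_J)-N_j\Delta_jh_t(N_J-e_j)\bigr]\\
&=\sum_j\kappa_j\sum_i\Exp\bigl[\one\{D_i=j\}\bigl(\Delta_jh_t(N_J^i)-\Delta_jh_t(N_J-e_j)\bigr)\bigr].
\end{align*}
Thus $|\Exp h_{t_*}(N_J)-\Exp h(N_J)|\leq\sum_{j,l}m_{jl}w_{jl}$. The first bounds in Lemma~\ref{lem:couple} and \eqref{eq:w} give $m_{jl}w_{jl}\leq\Lambda^C\max\{\lambda_j,\lambda_l\}^{-1/2}$. For large $K'$, the pairs outside $\mathcal T^2$ therefore contribute $o(1)$. The second bounds show the same for the pairs in $\mathcal T^2$. Starting the process at $Y_0=N_J$, we obtain
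\begin{equation}\label{eq:flow}
\Exp\psi(N)=\Exp h(Y_{t_*})+o(1).
\end{equation}

The vector $Y_{t_*}$ is the sum of the surviving initial individuals and an independent Poisson vector. The latter has the same law under both hypotheses. For $j\notin W$, we have $\kappa_jt_*\geq\Lambda$. The expected number of survivors outside $W$ is thus at most $C\Lambda Le^{-\Lambda}=o(1)$, and we discard them.

Inside $W$, the survivors are obtained by keeping each vertex of degree $j$ independently with probability $b_j=e^{-\kappa_jt_*}$. Lemma~\ref{lem:clt} replaces their counts by the Gaussian version, at a cost $\Lambda^C\eta^{-3}L^{-1/2}=o(1)$. This version arises from that of $(N_j)_{j\in W}$ by multiplying coordinate $j$ by $b_j$ and adding independent normal noise of variance $\lambda_jb_j(1-b_j)$. The operation is the same under both hypotheses, so it cannot increase total variation distance. Since $(N_j)_{j\in W}$ is an affine function of $Z$, \eqref{eq:gauss} gives $|\Exp_B\psi-\Exp_0\psi|\leq1-\Risk_n^*+o(1)$. This proves (i).

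For (ii), build both graphs from the same inputs and mark their degrees and histograms with superscripts $0$ and $B$. For $j\in J$, put $\xi_i=\one\{D_i^0=j\}-\one\{D_i^B=j\}$. These variables are centered, and $\Exp\xi_i^2\leq2\nu_j$ for a bot. For a genuine vertex, $\xi_i\neq0$ requires an edge to $B$ in one of the graphs. Therefore
$$
\Exp\xi_i^2\leq4kp\,\Prob\bigl(\Bin(n-2,p)\in\{j-1,j\}\bigr)\leq C\Lambda\eps\nu_j .
$$
Lemma~\ref{lem:var}, applied to the union of the graphs, gives $\Exp|N_j^0-N_j^B|\leq\Lambda^C\sqrt{\eps\lambda_j}$. Hence
$$
|\Exp h(N_J^0)-\Exp h(N_J^B)|\leq\Lambda^C\sqrt\eps/\eta\leq\Lambda^CL^{-3/8}\to0,
$$
and \eqref{eq:sm} completes the proof.
\end{proof}

Evaluating $I_n$ makes the two regimes explicit.

\begin{corollary}[Detection threshold]\label{cor:thr}
If $k/k_*\to\infty$, then $\Risk_n^{\deg}\leq\Risk_n^{\rm cen}\to0$. If $k/k_*\to0$, then $\Risk_n^{\rm cen}\to1$, and also $\Risk_n^{\deg}\to1$ under the assumption of Theorem~\ref{thm:full}(i). Moreover,
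$$
I_n\sim
\begin{cases}
\dfrac1d\,\Gamma\Bigl(\dfrac3d\Bigr)\Gamma\Bigl(2-\dfrac3d\Bigr)\ell_*^3,&\mu\ll(\log n)^d,\\[3mm]
\dfrac{\sqrt{2\log n}}{\pi d}\,\Gamma\Bigl(\dfrac5{2d}\Bigr)\Gamma\Bigl(2-\dfrac5{2d}\Bigr)\ell_*^{5/2},&\mu\gg(\log n)^d .
\end{cases}
$$
In particular, for $d=2$ and $\mu\leq(\log n)^\alpha$ with $\alpha<5/3$,
$$
\Risk_n^{\deg}=2\Phi\left(-\frac{\pi^2}{2^{13/4}}\,\frac{k\mu^{3/4}}{n}\right)+o(1).
$$
\end{corollary}

\begin{proof}
The first assertions follow from the two theorems and $\eps^2I_n\asymp(k/k_*)^2$. The factor $\frac2\pi\arcsin(\cdot)$ in $I_n$ tends to $1$ in the first regime. In the second, it is asymptotic to $\pi^{-1}\sqrt{2\log n/(\ell_*x)}$. Apply dominated convergence and
$$
\int_0^\infty\frac{x^{b-1}}{(1+x^d)^2}\,dx=\frac1d\Gamma\Bigl(\frac bd\Bigr)\Gamma\Bigl(2-\frac bd\Bigr)
$$
with $b=3$ and $b=5/2$. For $d=2$, use $\ell_*=\pi\sqrt{\mu/2}$.
\end{proof}

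Detection does not lead to localization. A uniformly random set of size $k$ contains $k^2/n$ bots on average. For $k\geq k_*$, the next bound shows that the degrees improve on this by at most a factor $1+o(1)$.

\begin{proposition}[No localization]
Every function $\widehat B$ of the degree sequence with $|\widehat B|=k$ satisfies
$$
\min_{|B|=k}\Exp_B|\widehat B\cap B|\leq\frac{k^2}{n}+\Lambda^C\sqrt k .
$$
\end{proposition}

\begin{proof}
Draw $B$ uniformly and let $N_j^{\rm bot}$ count the bots of degree $j$. Given the degrees and these counts, exchangeability shows that a vertex of degree $j$ is a bot with probability $N_j^{\rm bot}/N_j$. Hence
$$
\Exp|\widehat B\cap B|\leq\eps k+\sum_j\Exp|N_j^{\rm bot}-\eps N_j| .
$$
For fixed $B$, the variable $N_j^{\rm bot}-\eps N_j=\sum_i(\one\{i\in B\}-\eps)\one\{D_i=j\}$ is centered. Its variance is at most $\Lambda^Ck\nu_j+n^{-10}$ by Lemma~\ref{lem:var}. Now use $\sum_j\sqrt{\nu_j}\leq C\Lambda$.
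\end{proof}

\section{Discussion}
Matching the law of every individual degree does not hide a large botnet from the degree sequence. The bots damp the geometric part of the variance of the $\ell$th Krawtchouk mode by a factor close to $(1-k/n)^{\ell+2}$. For $k=o(n)$, this hardly affects low modes such as the one that measures the sample variance. The signal sits at orders $\ell\asymp\mu^{1/d}$, where the geometric part is comparable to the sampling noise. These modes are governed by pairs at distance $r/\ell\asymp n^{-1/d}$, the spacing between nearest points.

The exponent changes at $\mu\asymp(\log n)^d$ because the sample is finite. Mode $\ell$ extends over about $2\sqrt\ell$ standard deviations on each side of $\mu$, whereas the observed degrees extend over only $\sqrt{2\log n}$. The arcsine in $I_n$ is the visible fraction of each mode.

The main open point is the uncensored sequence beyond the range of Theorem~\ref{thm:full}(i). There we have only placed the threshold between $n(\mu+\log n)^{-K}$ and $k_*$. We expect $\Risk_n^*$ to remain the optimal risk, but a proof would have to handle clusters of extreme degrees. Polynomially growing $\mu$ and unknown model parameters are also not treated.

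\section*{Data availability}
This work is theoretical and uses no data.

\appendix
\section{Auxiliary bounds and spectral facts}
The first lemma allows each input $\omega_i$ to be enlarged by further randomness, independently over $i$. Let $\mathcal G$ be a graph in which the presence of the edge $iv$ depends only on $(\omega_i,\omega_v)$, and has probability at most $4p$ given either input. Call random vectors $\xi_1,\ldots,\xi_n$ \emph{local} if changing one input $\omega_u$ can change $\xi_i$ only when $u$ is within $\mathcal G$-distance two of $i$, before or after the change.

\begin{lemma}[Variance of a local sum]\label{lem:var}
If the $\xi_i$ are local and $|\xi_i|\leq n^3$, then
$$
\Exp\Bigl|\sum_i(\xi_i-\Exp\xi_i)\Bigr|^2\leq\Lambda^C\sum_i\Exp|\xi_i|^2+n^{-10}.
$$
\end{lemma}

\begin{proof}
Resample $\omega_u$, and let $\xi_i^u$ be the new values. Let $\mathcal S_u$ be the set of vertices within distance two of $u$ before or after resampling. The Efron--Stein inequality \cite{blm} bounds the left side by
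$$
\frac12\sum_u\Exp\Bigl|\sum_{i\in\mathcal S_u}(\xi_i-\xi_i^u)\Bigr|^2 .
$$
Call a graph good if its degrees are at most $\Lambda^2$. The graph $\mathcal G$ fails to be good with probability at most $ne^{-\Lambda^2}$, which is smaller than any power of $1/n$. If both graphs are good, then $|\mathcal S_u|\leq C\Lambda^4$. By the Cauchy--Schwarz inequality and the symmetry of resampling, the last display is at most
$$
C\Lambda^4\sum_i\Exp\Bigl[|\xi_i|^2\,\one\{\mathcal G\text{ good}\}\sum_u\Prob(i\in\mathcal S_u\mid\omega)\Bigr]+n^{-10}.
$$
At most $C\Lambda^4$ vertices $u$ are already within distance two of $i$. Any other $u$ must become adjacent to $i$ or to a neighbor of $i$, which has probability at most $4p(\Lambda^2+1)$. The inner sum is therefore at most $C\Lambda^4$.
\end{proof}

\begin{lemma}[Normal approximation]\label{lem:clt}
Let $G=\sum_if(D_i,U_i)$, where the $U_i$ are independent uniform marks and $f$ takes values in the unit ball of $\RR^m$, with $m\leq\Lambda^2$. Let $G^\circ$ be the Gaussian version of $G$. If all second and third partial derivatives of $h$ are bounded by $H$, then
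$$
|\Exp h(G)-\Exp h(G^\circ)|\leq H\Lambda^C\Bigl\{\sup|f|\,\bigl(1+n\Exp|f(D_1,U_1)|^2\bigr)+n^{-1}\Bigr\}.
$$
\end{lemma}

\begin{proof}
We follow Chatterjee \cite{chatterjee}. Include $U_i$ in $\omega_i$, and let $\omega'$ be an independent copy of $\omega$. Form $\omega^{(i)}$ by replacing input $i$ with its copy, and $\omega^{[i]}$ by replacing the first $i$ inputs. The vectors
$$
\xi_i=G(\omega)-G(\omega^{(i)}),\qquad\xi_i'=G(\omega^{[i-1]})-G(\omega^{[i]})
$$
have the same law. Telescoping $G(\omega)-G(\omega')$ and exchanging $\omega_i$ with $\omega_i'$ gives, for square-integrable $\varphi$,
$$
\Cov(\varphi(\omega),G)=\frac12\sum_i\Exp\bigl[(\varphi(\omega)-\varphi(\omega^{(i)}))\,\xi_i'\bigr].
$$
In particular, $\Theta=\frac12\sum_i\xi_i\otimes\xi_i'$ has mean $\Cov(G)$. Center $G$ and take $G^\circ$ independent of the inputs. Differentiate $\Exp h(\sqrt t\,G+\sqrt{1-t}\,G^\circ)$ in $t$. Use Gaussian integration by parts for $G^\circ$, and the last identity with Taylor's formula for $G$. Integrating over $t\in[0,1]$ gives
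$$
|\Exp h(G)-\Exp h(G^\circ)|\leq H\Lambda^C\Bigl(\Exp|\Theta-\Exp\Theta|+\sum_i\Exp|\xi_i|^3\Bigr).
$$

Join $i$ and $v$ in $\mathcal G$ if one of $\omega_i,\omega_i'$ is adjacent to one of $\omega_v,\omega_v'$. The summands of $\Theta$ are local, so Lemma~\ref{lem:var} gives $\Exp|\Theta-\Exp\Theta|^2\leq\Lambda^C\sum_i\Exp|\xi_i|^4+n^{-10}$. Only $i$ and its $\mathcal G$-neighbors contribute to $\xi_i$. If $\mathcal G$ is good, each closed neighborhood has at most $\Lambda^2+1$ vertices, and each vertex lies in at most that many closed neighborhoods. Exchanging $\omega_i$ and $\omega_i'$ preserves $\mathcal G$. Thus, for $b=3,4$,
$$
\sum_i\Exp|\xi_i|^b\leq\Lambda^Cn\,\Exp|f(D_1,U_1)|^b+n^{-10}.
$$
Bounding $b-2$ factors of $|f|$ by $\sup|f|$ completes the proof.
\end{proof}

\begin{lemma}[Krawtchouk polynomials on a window]\label{lem:weyl}
Let $1\leq w=O(\sqrt{\ell_*})$, and let $\phi:\RR\to[0,1]$ be a fixed smooth function supported in $[-2,2]$. Put $z_j=(j-\mu)/\sqrt{\mu q}$ and
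$$
\phi_{\ell m}=\sum_j\nu_j\,\phi(z_j/w)Q_\ell(j)Q_m(j).
$$
(i) For every fixed $b$, uniformly in $1\leq\ell\leq\mu/2$,
$$
\sum_{|m-\ell|>\ell^{2/3}}\phi_{\ell m}^2=O(\ell^{-b}).
$$
(ii) With an implied constant independent of $\phi$,
$$
\ell_*^2\sum_\ell F(\ell/\ell_*)^2\phi_{\ell\ell}=\bigl\{1+O(\|\phi-\one_{[-1,1]}\|_1)+o(1)\bigr\}I_n(w).
$$
For fixed $\delta\in(0,1)$, the terms with $\ell/\ell_*\notin[\delta,1/\delta]$ contribute $O(\delta)I_n(w)$, again with a constant independent of $\phi$.
\end{lemma}

\begin{proof}
The identity $\chi^2=1+(q-p)\chi/\sqrt{pq}$ gives the recurrence
$$
zQ_\ell=a_{\ell+1}Q_{\ell+1}+\frac{(q-p)\ell}{\sqrt{\mu q}}Q_\ell+a_\ell Q_{\ell-1},\qquad a_\ell^2=\frac{\ell(n-\ell)}{n-1}.
$$
Let $s=\lfloor\ell^{2/3}\rfloor$. The coefficients with index at most $2\ell\leq\mu$ are $O(\sqrt\ell)$, so $\|z^sQ_\ell\|\leq(C\sqrt\ell)^s$. Multiplying $Q_\ell$ by a polynomial of degree below $s$ produces no component with $|m-\ell|>\ell^{2/3}$. By Taylor's formula, these components of $e^{itz/w}Q_\ell$ have total norm at most
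$$
|t|^s\|z^sQ_\ell\|/s!\leq(C|t|\ell^{-1/6})^s .
$$
Write $\phi$ as a Fourier integral. Use this bound for $|t|\leq\ell^{1/12}$ and the rapid decay of $\widehat\phi$ elsewhere. This proves (i).

For (ii), resample each of $n-1$ independent Bernoulli$(p)$ variables with probability $1-e^{-\tau}$. The induced Markov kernel $\mathsf P_\tau$ on their sum multiplies $Q_\ell$ by $e^{-\tau\ell}$. Computing a trace in two bases gives
\begin{equation}\label{eq:trace}
\sum_\ell e^{-\tau\ell}\phi_{\ell\ell}=\sum_j\phi(z_j/w)\,\mathsf P_\tau(j,j).
\end{equation}
The law $\mathsf P_\tau(j,\cdot)$ is that of a sum of independent Bernoulli variables, with mean $j-(1-e^{-\tau})(j-\mu)$. For $|z_j|\leq2w$, its variance is at least $c\mu\tau$ when $\tau\leq1$, and is asymptotic to $2\mu\tau$ when $\tau\to0$. We use the local limit theorem for such sums \cite{pitman}: if the variance is $v$, the mass function differs uniformly from the matching normal density by at most $C/v$.

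Taking $\tau=1/y$ in \eqref{eq:trace} gives $\sum_{\ell\leq y}\phi_{\ell\ell}\leq Cw\sqrt y$ for $y\geq1$. Taking $\tau=t/\ell_*$ with $t>0$ fixed gives
$$
\mathsf P_\tau(j,j)=(4\pi\mu\tau)^{-1/2}\bigl(e^{-\tau z_j^2/4}+o(1)\bigr),
$$
and hence
$$
\sum_\ell e^{-t\ell/\ell_*}\phi_{\ell\ell}=\frac1{2\pi}\iint\phi(z/w)\,e^{-t(\xi^2+z^2/4)/\ell_*}\,dz\,d\xi+o(w\sqrt{\ell_*}).
$$
Regard the sum and the integral as Laplace transforms of positive measures in $x=\ell/\ell_*$ and $x=(\xi^2+z^2/4)/\ell_*$. Each measure gives $[0,x]$ mass at most $Cw\sqrt{\ell_*x}$ for $x\geq1/\ell_*$. If $f$ is continuous with compact support, then $e^xf(x)$ is a uniform limit of polynomials in $e^{-x}$. The two integrals of $f$ therefore differ by $o(w\sqrt{\ell_*})$.

Since $F(x)^2\leq\min\{x^2,x^{-2}\}$, the complement of $[\delta,1/\delta]$ contributes $O(\delta w\sqrt{\ell_*})$ to either integral of $F^2$. The comparison thus extends to $f=F^2$. Replacing $\phi$ by $\one_{[-1,1]}$ in the double integral costs $O(\|\phi-\one_{[-1,1]}\|_1w\sqrt{\ell_*})$. The substitution $z=2\sqrt{\ell_*x}\sin\varphi$, $\xi=\sqrt{\ell_*x}\cos\varphi$ has Jacobian $\ell_*$ and turns the resulting integral into $I_n(w)/\ell_*^2$. As $I_n(w)\asymp w\ell_*^{5/2}$, this proves (ii).
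\end{proof}

\begin{lemma}[Two degrees]\label{lem:pair}
Let $(D,D')$ be the sum of a fixed vector in $\{0,1,2\}^2$ and $n-O(1)$ independent pairs of Bernoulli$(p)$ variables. Let $a$ be the expected number of pairs equal to $(1,1)$, and let $j,l\in J$.

(i) If $a\leq np^2$, or if $(j-\mu)(l-\mu)\leq0$, then $\Prob(D=j,D'=l)\leq\Lambda^C\nu_j\nu_l$.

(ii) If $a\leq(1-b)\mu$ with $b\geq0$, and $j$ lies between $\mu$ and $l$, then
$$
\Prob(D=j,D'=l)\leq\Lambda^C\nu_j^{1+cb/\log\Lambda}.
$$
\end{lemma}

\begin{proof}
Put $H_j=j\log(j/\mu)-j+\mu$. Since $j\leq C\Lambda=n^{o(1)}$, Stirling's formula gives $e^{-H_j}\leq\Lambda^C\nu_j$. For $0\leq x,y\leq C\Lambda$, with $0^0=1$,
$$
x^jy^l\,\Prob(D=j,D'=l)\leq\Exp x^Dy^{D'}\leq\Lambda^C\exp\{\mu(x+y-2)+a(x-1)(y-1)\}.
$$
For (i), take $x=j/\mu$ and $y=l/\mu$. The last term in the exponent is then nonpositive or $o(1)$. For (ii), take $x=y=\sqrt{j/\mu}$. Then $y^l\geq y^j$, so the probability is at most
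$$
\Lambda^C\exp\{-H_j-b(\sqrt j-\sqrt\mu)^2\}.
$$
The inequality $t\log t-t+1\leq C(\sqrt t-1)^2\log(2+t)$ gives $(\sqrt j-\sqrt\mu)^2\geq cH_j/\log\Lambda$, which completes the proof.
\end{proof}

\end{document}
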